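# The Full-Spectrum Quantification Theorem: An Exact Duality for All Eigenvalues under Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Hessian Quantification Theorem of Wang and Xia expresses the smallest eigenvalue under linear constraints as the supremum of a penalized eigenvalue. It covers neither interior eigenvalues nor nonlinear constraints. We extend it to the whole spectrum and to the largest possible class of real homogeneous quadratic equality constraints. Whenever the duality for the smallest eigenvalue holds for every objective, the supremum of the $k$th eigenvalue of the Lagrangian equals the $k$th Lusternik–Schnirelmann eigenvalue of the constrained problem, for every $k$. We identify this value with a mountain-pass level of projected Hessians. We also determine when a single projected Hessian always attains it: the only obstruction is a linear section of the feasible set that is a rational normal curve of odd degree at least three.

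## 1. Introduction

Eigenvalue problems with constraints appear in second-order optimality conditions, control theory, and matrix completion. Let $H,B_1,\dots,B_p\in\mathbb S^n$, and consider the Rayleigh quotient of $H$ on the cone
$$
\mathcal X=\{x\in\mathbb R^n:\ x^{\mathrm T}B_ix=0,\ i=1,\dots,p\}.
$$
Linear constraints $Ax=0$ correspond to $p=1$ and $B_1=A^{\mathrm T}A$. For them, Wang and Xia gave the following quantitative form of Finsler's lemma [8].

**Theorem 1.1 (Projected Hessian Quantification Theorem, Wang–Xia, 2026 [16]).** *Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and let the columns of $Z$ be an orthonormal basis of $\mathcal N(A)$. For every $H\in\mathbb S^n$,*
$$
\lambda_{\min}(Z^{\mathrm T}HZ)=\sup_{\rho\in\mathbb R}\lambda_{\min}(H+\rho A^{\mathrm T}A).
$$

For the smallest eigenvalue, the scope of such identities is understood. Finsler's theorem allows one arbitrary quadratic constraint. With several constraints, the identity holds for all $H$ exactly when the cone of the semidefinite relaxation is generated by rank-one matrices. These cones were studied by Hildebrand [11]. Building on [5], they were classified through the next result.

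**Theorem 1.2 (Blekherman–Sinn–Velasco, 2017 [4]; Eisenbud–Green–Hulek–Popescu, 2006 [7, Theorems 0.1 and 0.4]).** *Let $X$ be a reduced, nondegenerate real projective algebraic set whose real points are Zariski dense. Every quadratic form that is nonnegative on these points is a sum of squares of linear forms on $X$ if and only if $X$ is $2$-regular. In that case the irreducible components can be ordered so that*
$$
(X_1\cup\dots\cup X_{i-1})\cap X_i=\operatorname{span}(X_1\cup\dots\cup X_{i-1})\cap\operatorname{span}X_i\qquad(i\ge2).\tag{1.1}
$$
*Over $\mathbb C$, each component is a linear space, a quadric hypersurface in its span, a cone over the Veronese surface, or a cone over a smooth rational normal scroll. The vertex of a cone may be empty.*

These results concern the bottom of the spectrum, where the dual function is concave. An interior eigenvalue of $H+\sum_i\rho_iB_i$ is in general neither concave nor convex in $\rho$, so convex duality does not apply. On the primal side, the higher eigenvalues on a nonlinear cone are the Lusternik–Schnirelmann minimax values [14], whose definition is topological.

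Several earlier lines of work involve higher indices. For one constraint, Amer's theorem on common isotropic subspaces [2] and the Li–Sze description of higher-rank numerical ranges [13] are close relatives of Proposition 2.5 below, which we regard as a tool. For constraints of the form $x_ix_j=0$, the dual is a matrix completion problem, whose inertia and eigenvalues were studied in [12, 10]. The Kalman–Yakubovich–Popov lemma [15] and factorizations with constant signature [9] are the models for Proposition 2.6. For arbitrary systems, Agrachev and Lerario [1] relate the homology of the solution set to the inertia of the Lagrangian by a spectral sequence, in which the orientability of eigenbundles plays a role. We know of no earlier result deriving exactness for all eigenvalues from exactness for the first.

This paper proves the following.

- If a constraint system has no duality gap for the smallest eigenvalue of any objective, then it has no gap for any eigenvalue. The hypothesis is also necessary, so the class of constraints cannot be enlarged.
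- For such a system, the $(k+1)$st eigenvalue is the lowest level at which the orientation of a feasible $k$-frame can be reversed.
- We characterize the systems for which every dual value is attained by one projected Hessian. They include an arbitrary quadratic constraint combined with any linear constraints. Theorem 1.1 is the case $k=1$ with linear constraints only.

Section 2 proves the first two statements, and Section 3 proves the third. Section 4 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $\mathcal N(A)$ for a null space. A matrix $K$ is identified with the form $K(x)=x^{\mathrm T}Kx$, and $K|_V$ is its restriction to a subspace. The numbers of positive and of nonpositive eigenvalues are $n_+(K)$ and $\nu(K)$. An infimum or minimum over the empty set is $+\infty$.

## 2. Full-spectrum quantification theorem and its proof

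Let $\mathcal L=\operatorname{span}\{B_1,\dots,B_p\}$, which we call the *constraint system*. The dual values are
$$
d_k(H):=\sup_{B\in\mathcal L}\lambda_k(H+B),\qquad 1\le k\le n.
$$
The *genus* $g(T)$ of a compact set $T=-T$ of unit vectors is the least $j$ for which there is a continuous odd map $T\to\mathbb R^j\setminus\{0\}$. The *constrained eigenvalues* are the Lusternik–Schnirelmann values
$$
c_k(H):=\inf\Big\{\max_{x\in T}H(x):\ T\subseteq\mathcal X,\ g(T)\ge k\Big\}.
$$
Thus $c_1(H)$ is the constrained minimum. Under the assumptions of Theorem 1.1, $c_k(H)=\lambda_k(Z^{\mathrm T}HZ)$.

A *feasible $k$-frame* is a matrix $Z\in\mathbb R^{n\times k}$ with $Z^{\mathrm T}Z=I_k$ and $Z^{\mathrm T}B_iZ=0$ for all $i$. A continuous path $Z(t)$, $0\le t\le1$, of feasible $k$-frames is *reversing* if $Z(1)=Z(0)R$ with $\det R=-1$. Its ranges then form a nonorientable loop of $k$-dimensional subspaces of $\mathcal X$, and every such loop arises in this way. Define
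$$
\mu_k(H):=\min_{Z}\lambda_{\max}(Z^{\mathrm T}HZ),\qquad
\tau_k(H):=\inf_{Z(\cdot)}\ \max_{0\le t\le1}\lambda_{\max}\big(Z(t)^{\mathrm T}HZ(t)\big),
$$
over feasible $k$-frames and reversing paths of them, respectively.

**Theorem 2.1 (Full-Spectrum Quantification Theorem).** *For $B_1,\dots,B_p\in\mathbb S^n$, the following are equivalent.*

(i) *For every $H\in\mathbb S^n$,*
$$
\min_{x\in\mathcal X,\ \|x\|=1}x^{\mathrm T}Hx=\sup_{\rho\in\mathbb R^p}\lambda_{\min}\Big(H+\sum_i\rho_iB_i\Big).
$$

(ii) *For every $H\in\mathbb S^n$ and every $1\le k\le n$,*
$$
c_k(H)=\sup_{\rho\in\mathbb R^p}\lambda_k\Big(H+\sum_i\rho_iB_i\Big).\tag{2.1}
$$

*If they hold, then for $1\le k<n$,*
$$
d_{k+1}(H)=\tau_k(H),\qquad d_k(H)\le\mu_k(H)\le d_{k+1}(H),\tag{2.2}
$$
*and the infima defining $c_k$ and $\tau_k$ are attained whenever they are finite.*

We call $\mathcal L$ *exact* if (i) holds. The proof treats one quadric, then a pencil of linear constraints, and finally assembles the components in Theorem 1.2.

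### 2.1. Preliminaries and weak duality

**Lemma 2.2 (Weak Duality).** *For every constraint system and every $H$,*
$$
d_k\le c_k\le\mu_k\quad(1\le k\le n),\qquad
\max\{c_{k+1},\mu_k\}\le\tau_k\le\mu_{k+1}\quad(1\le k<n).
$$

*Proof.* Let $T\subseteq\mathcal X$ have genus at least $k$, and put $\gamma=\max_TH$. Suppose $\lambda_k(H+B)>\gamma$ for some $B\in\mathcal L$. Then $H+B-\gamma I$ is positive definite on the kernel of a linear map $\mathbb R^n\to\mathbb R^{k-1}$. This map has no zero on $T$, contradicting $g(T)\ge k$. Hence $d_k\le c_k$. The unit sphere of a $k$-dimensional subspace has genus $k$ by the Borsuk–Ulam theorem, so $c_k\le\mu_k$.

Given a reversing path, let $T=\{Z(t)u:0\le t\le1,\ \|u\|=1\}$. Suppose $\phi:T\to\mathbb R^k\setminus\{0\}$ is continuous and odd. The maps
$$
\phi_t(u)=\phi(Z(t)u)/\|\phi(Z(t)u)\|
$$
are homotopic odd self-maps of the unit sphere of $\mathbb R^k$. Their common degree is odd by Borsuk's theorem; for $k=1$ it is the sign $\phi_t(1)$. But $\phi_1=\phi_0\circ R$ gives $\deg\phi_1=-\deg\phi_0$, a contradiction. Thus $g(T)\ge k+1$, and $c_{k+1}\le\tau_k$.

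The inequality $\mu_k\le\tau_k$ is immediate. Finally, a feasible frame $[z_1,\dots,z_{k+1}]$ yields the reversing path $[\cos(\pi t)z_1+\sin(\pi t)z_{k+1},z_2,\dots,z_k]$ inside its range. Hence $\tau_k\le\mu_{k+1}$. ∎

It is convenient to work at a fixed level. For $K\in\mathbb S^n$, set
$$
\kappa_{\mathcal L}(K):=\min_{B\in\mathcal L}\nu(K+B),\qquad
\mathcal C(K):=\{x\in\mathcal X:K(x)\le0\}.
$$
Then
$$
d_k(H)\le\gamma\iff\kappa_{\mathcal L}(H-\gamma I)\ge k.\tag{2.3}
$$
In particular, $\mathcal L$ is exact if and only if $\mathcal C(K)=\{0\}$ implies $\kappa_{\mathcal L}(K)=0$.

A *witness of order $k$* is either a $k$-dimensional subspace or, for $k\ge2$, a nonorientable loop of $(k-1)$-dimensional subspaces. A set containing such a witness contains subspaces of every dimension below $k$. By Lemma 2.2 and (2.3),
$$
\mathcal C(K)\text{ contains a witness of order }k\ \Longrightarrow\ \kappa_{\mathcal L}(K)\ge k.\tag{2.4}
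$$
We shall prove the converse for exact systems.

Call $\mathcal L$ *flat* if, for every $K$, the cone $\mathcal C(K)$ contains a subspace of dimension $\kappa_{\mathcal L}(K)$. By (2.3), this means that $\mu_k(H)=d_k(H)$ for all $H$ and $k$. Exactness, flatness, and witnesses are preserved by invertible linear changes of variables.

**Lemma 2.3 (Removal of a Common Kernel).** *Let the subspace $V$ lie in the kernel of every $B\in\mathcal L$. If the induced system on $\mathbb R^n/V$ is flat, then so is $\mathcal L$.*

*Proof.* For small $\epsilon>0$, the form $K_\epsilon=K-\epsilon I$ is nonsingular on $V$. Let $W$ be the $K_\epsilon$-orthogonal complement of $V$. The splitting $\mathbb R^n=V\oplus W$ is orthogonal for every $K_\epsilon+B$, so
$$
\kappa_{\mathcal L}(K)\le\kappa_{\mathcal L}(K_\epsilon)=\nu(K_\epsilon|_V)+\kappa_{\mathcal L|_W}(K_\epsilon|_W).
$$
The system $\mathcal L|_W$ is flat. Add the subspace it provides to a maximal negative subspace of $K_\epsilon|_V$. This shows that $\mathcal C(K_\epsilon)$ contains a subspace of dimension $\kappa_{\mathcal L}(K)$. Let $\epsilon\downarrow0$ and use compactness of the Grassmannian. ∎

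**Lemma 2.4 (Penalty Bound).** *Let $\mathcal L$ be exact, and let $A\in\mathbb R^{j\times n}$ satisfy $\mathcal N(A)\cap\mathcal C(K)=\{0\}$. Then $K+\rho A^{\mathrm T}A+B\succ0$ for some $\rho>0$ and $B\in\mathcal L$. In particular, $\kappa_{\mathcal L}(K)\le j$.*

*Proof.* The open sets $\{x:K(x)+\rho\|Ax\|^2>0\}$ increase with $\rho$ and cover the compact set of unit vectors in $\mathcal X$. One of them therefore contains this set, and exactness supplies $B$. The form $K+B$ is then positive definite on $\mathcal N(A)$, which has codimension at most $j$. ∎

### 2.2. One quadratic constraint via block decomposition

As in [13], we use a canonical form for a pair of forms.

**Proposition 2.5 (One Constraint).** *For every $B\in\mathbb S^n$, the system $\mathcal L=\mathbb RB$ is flat.*

*Proof.* By Lemma 2.3 we may assume that $B$ is nonsingular. The discriminant of the characteristic polynomial of $B^{-1}K$ is a nonzero polynomial in $K$. Hence any $K$ is a limit of matrices $K'\prec K$ for which $B^{-1}K'$ has distinct eigenvalues. Since $\kappa_{\mathcal L}(K')\ge\kappa_{\mathcal L}(K)$, compactness of the Grassmannian lets us assume that $B^{-1}K$ itself has distinct eigenvalues.

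Complex eigenvectors $v,w$ for different eigenvalues satisfy $v^{\mathrm T}Bw=v^{\mathrm T}Kw=0$. Thus $\mathbb R^n$ splits, orthogonally for both forms, into lines for the real eigenvalues and $s$ planes for the conjugate pairs.

On each plane, $K+\rho B$ is nonsingular for every real $\rho$, so its inertia is constant. Comparing $\rho\to+\infty$ with $\rho\to-\infty$ shows that $B$ and all $K+\rho B$ are indefinite there. Choose a basis of the plane in which $B$ has zero diagonal, and choose $\rho$ so that $K+\rho B$ is diagonal. One basis vector $w$ then satisfies $B(w)=0$ and $K(w)<0$.

Choose generators $u_i,v_j$ of the lines with $B(u_i)=1$ and $B(v_j)=-1$. Order them so that $a_i=K(u_i)$ and $b_j=K(v_j)$ are nondecreasing. Then
$$
\nu(K+\rho B)=s+\#\{i:a_i+\rho\le0\}+\#\{j:b_j-\rho\le0\}.
$$
Put $l=\kappa_{\mathcal L}(K)-s\ge0$. Letting $\rho\to\pm\infty$ shows that there are at least $l$ lines of each kind. Moreover,
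$$
a_i+b_{l+1-i}\le0\qquad(1\le i\le l).
$$
Otherwise, any $\rho\in(-a_i,b_{l+1-i})$ would give $\nu(K+\rho B)\le s+(i-1)+(l-i)<\kappa_{\mathcal L}(K)$.

The $s$ vectors $w$ and the $l$ vectors $u_i+v_{l+1-i}$ are linearly independent and mutually orthogonal for both forms. Each satisfies $B=0$ and $K\le0$, so their span is the required subspace. ∎

### 2.3. Pencils of linear constraints via Schur complement

Let $F,G\in\mathbb R^{m\times n}$, $1\le m<n$, be such that
$$
A_\theta:=\cos\theta\,F+\sin\theta\,G
$$
has rank $m$ for every real $\theta$. Put $V_\theta=\mathcal N(A_\theta)$, and consider
$$
\mathcal L=\{B_\Omega:\Omega^{\mathrm T}=-\Omega\},\qquad B_\Omega(x)=2(Gx)^{\mathrm T}\Omega Fx.\tag{2.5}
$$
A vector is feasible exactly when $Fx$ and $Gx$ are linearly dependent. Hence $\mathcal X=\bigcup_{0\le\theta\le\pi}V_\theta$.

Let $N_\theta\subseteq V_\theta$ be the spectral subspace of $K|_{V_\theta}$ for its nonpositive eigenvalues. If $\dim N_\theta$ is constant, then $N_\theta$, $0\le\theta\le\pi$, is a continuous loop. We call $K$ *twisted* if this dimension is constant and positive and the loop is nonorientable.

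**Proposition 2.6 (Index Formula for a Pencil).** *For the system (2.5), let $j=\max_\theta\dim N_\theta$. Then*
$$
\kappa_{\mathcal L}(K)=\begin{cases}j+1,&\text{if }K\text{ is twisted},\\ j,&\text{otherwise.}\end{cases}
$$
*In particular, $\mathcal L$ is exact, and $\mathcal C(K)$ contains a witness of order $\kappa_{\mathcal L}(K)$.*

*Proof.* The lower bounds follow from (2.4). For the upper bounds we represent multipliers by isotropic subspaces, as in the Hamiltonian treatment of Riccati equations.

*Step 1: normalization.* Rotating the pair $(F,G)$ leaves each $B_\Omega$ unchanged. We may therefore assume that $j_0:=\dim N_0$ is the minimum of $\dim N_\theta$.

Replace $K$ by $K-\epsilon I$. Here $\epsilon>0$ is smaller than every positive eigenvalue of $K|_{V_0}$ and, if $j<n-m$, smaller than $\min_\theta\lambda_{j+1}(K|_{V_\theta})>0$. This preserves $j$, $j_0$, and the minimality of $j_0$. If $j=j_0$, it also preserves every $N_\theta$. Since it cannot decrease $\kappa_{\mathcal L}(K)$, we may assume that $K|_{V_0}$ is nonsingular.

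*Step 2: lifting to one constraint.* On $\mathbb R^n\times\mathbb R^m$, define
$$
\mathcal K(x,y)=K(x)+2y^{\mathrm T}Gx,\qquad \mathcal J(x,y)=2y^{\mathrm T}Fx.
$$
The kernel of $\mathcal J$ is $V_0\times\{0\}$, and $\mathcal K$ is nonsingular on it. Identify its $\mathcal K$-orthogonal complement with $\mathbb R^{2m}$ through the coordinates $(\xi,y)=(Fx,y)$. The two forms restrict there to a Schur complement $\mathcal K_0$ and to $\mathcal J_0(\xi,y)=2y^{\mathrm T}\xi$.

For any $A\in\mathbb R^{m\times n}$ of rank $m$, the inertia formula for bordered matrices [6] states that
$$
n_+\begin{bmatrix}K&A^{\mathrm T}\\A&0\end{bmatrix}=m+n_+(K|_{\mathcal N(A)}).
$$
Apply it to $A=G+tF$, where $t=\cot\theta$ and $0<\theta<\pi$. Subtracting the contribution of $V_0\times\{0\}$ gives
$$
n_+(\mathcal K_0+t\mathcal J_0)=m+j_0-\dim N_\theta\ \ge\ r:=m+j_0-j .
$$
Equality holds for some $t$, so $0\le r\le m$.

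We claim that there is an $r$-dimensional subspace $S\subseteq\mathbb R^{2m}$ with
$$
\mathcal J_0|_S=0,\qquad \mathcal K_0|_S\succ0.\tag{2.6}
$$
Assume $r\ge1$. The $r$th largest eigenvalue of $\mathcal K_0+t\mathcal J_0$ is positive and continuous in $t$. It tends to $+\infty$ as $|t|\to\infty$, because $\mathcal J_0$ has signature $(m,m)$. It is therefore bounded below by some $\delta>0$. Proposition 2.5, applied to the form $\delta I-\mathcal K_0$ and the constraint $\mathcal J_0$, gives (2.6).

*Step 3: recovering a multiplier.* For an orthogonal matrix $U$ of order $m$, put
$$
\Lambda_U=\{((I+U)z,(I-U)z):z\in\mathbb R^m\}.
$$
On a subspace where $\mathcal J_0$ vanishes, we have $\|\xi+y\|=\|\xi-y\|$. Extending the isometry $\xi+y\mapsto\xi-y$ shows that the subspace lies in some $\Lambda_U$. If its dimension is less than $m$, we can choose $\det U=1$.

We next show that
$$
\det U=1\ \Longrightarrow\ \kappa_{\mathcal L}(K)\le\nu(K|_{V_0})+\nu(\mathcal K_0|_{\Lambda_U}).\tag{2.7}
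$$
Small perturbations cannot increase $\nu$, and matrices without the eigenvalue $-1$ are dense in $SO(m)$. So we may assume that $I+U$ is invertible. Then $\Lambda_U$ is the graph of the skew-symmetric matrix $\Omega=(I-U)(I+U)^{-1}$. The subspace $\{(x,\Omega Fx):x\in\mathbb R^n\}$ is the $\mathcal K$-orthogonal direct sum of $V_0\times\{0\}$ and $\Lambda_U$. Since $\mathcal K(x,\Omega Fx)=K(x)+B_\Omega(x)$, (2.7) follows.

If $S\subseteq\Lambda_U$ for some $U$ with $\det U=1$, then (2.6) and (2.7) give
$$
\kappa_{\mathcal L}(K)\le j_0+m-r=j.
$$
By the lower bound, $K$ is then not twisted, and the formula holds.

Otherwise $r=m$, $j=j_0$, and $S=\Lambda_U$ with $\det U=-1$. Applying the same argument to a hyperplane of $S$ gives $\kappa_{\mathcal L}(K)\le j+1$. We must show that $K$ is twisted in this case.

*Step 4: identifying the obstruction.* Add two scalar variables, and define
$$
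\widehat K(x,u,v)=K(x)-u^2-v^2,\qquad \widehat F(x,u,v)=(Fx,u),\qquad \widehat G(x,u,v)=(Gx,v).
$$
Let $\widehat{\mathcal L}$ be the associated system (2.5). The lifted form acquires the summand $-u^2-v^2+2\eta v$, where $\eta$ is the new coordinate of $y$. Eliminating $v$ leaves $\eta^2-u^2$, which is positive definite on $\Lambda_{-1}=\{u=0\}$.

The new Schur complement is thus positive definite on $\Lambda_{U\oplus(-1)}$, and $\det(U\oplus(-1))=1$. By (2.7),
$$
\kappa_{\widehat{\mathcal L}}(\widehat K)\le j+1.
$$
On the other hand, $\mathcal C(\widehat K)$ contains the loop of $(j+1)$-dimensional subspaces
$$
N_\theta\oplus\mathbb R(-\sin\theta,\cos\theta),\qquad0\le\theta\le\pi.
$$
By (2.4), this loop is orientable. Its second summand is nonorientable. Hence $j\ge1$ and $N_\theta$ is nonorientable, so $K$ is twisted. ∎

### 2.4. Proof via linear joins

For a cone $\mathcal Y\subseteq\mathbb R^n$, define
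$$
\kappa_{\mathcal Y}(K):=\min\{\nu(M):\ M\text{ is a form on }\operatorname{span}\mathcal Y,\ M=K\text{ on }\mathcal Y\}.
$$
The next lemma uses the Schur complement technique of inertia completion problems [12]. A semidefinite analogue appears in [4].

**Lemma 2.7 (Gluing).** *Let $\mathcal Y_1,\mathcal Y_2$ be cones with spans $E_1,E_2$, and suppose that $\mathcal Y_1\cap\mathcal Y_2=E_1\cap E_2$. Then*
$$
\kappa_{\mathcal Y_1\cup\mathcal Y_2}(K)\le\max\{\kappa_{\mathcal Y_1}(K),\kappa_{\mathcal Y_2}(K)\}.
$$

*Proof.* Let $M_i$ attain $\kappa_{\mathcal Y_i}(K)$. Both forms equal $K$ on $E_0=E_1\cap E_2$. It suffices to find a common extension $M$ to $E_1+E_2$ with $\nu(M)\le\max_i\nu(M_i)$.

Subtracting a small $\epsilon I$ preserves each $\nu(M_i)$, and adding it back to an extension cannot increase $\nu$. We may thus assume that $M_1$, $M_2$, and their common restriction $M_0$ to $E_0$ are nonsingular.

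Let $W_i$ be the $M_i$-orthogonal complement of $E_0$ in $E_i$, so that $E_1+E_2=E_0\oplus W_1\oplus W_2$. Diagonalize $M_i|_{W_i}$ with entries $\pm1$, and let $l_i$ be the number of negative entries. The entries of $M$ between $W_1$ and $W_2$ are free. Match $\min(l_1,l_2)$ negative basis vectors of $W_1$ with negative basis vectors of $W_2$. Set the entry of each matched pair to $2$ and all other free entries to $0$.

Each matched pair gives the block $\left[\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right]$, which has one eigenvalue of each sign. Therefore $\nu(M)=\nu(M_0)+\max(l_1,l_2)=\max_i\nu(M_i)$. ∎

For positive integers $a_1,\dots,a_q$, the *scroll* $\mathcal S(a_1,\dots,a_q)$ is the cone defined by
$$
\operatorname{rank}\left[\begin{array}{ccc|c|ccc}
x_{1,0}&\cdots&x_{1,a_1-1}&\cdots&x_{q,0}&\cdots&x_{q,a_q-1}\\
x_{1,1}&\cdots&x_{1,a_1}&\cdots&x_{q,1}&\cdots&x_{q,a_q}
\end{array}\right]\le1.\tag{2.8}
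$$
If the rows are written as $Fx$ and $Gx$, then $A_\theta$ consists of bidiagonal blocks of full row rank. Proposition 2.6 therefore applies, also when free variables are added. The cone $\mathcal S(e)$ consists of the real multiples of the vectors $(s^e,s^{e-1}t,\dots,t^e)$. It is the *rational normal curve* of degree $e$.

**Lemma 2.8 (Real Structure of the Feasible Cone).** *Let $\mathcal L$ be exact and $\mathcal X\ne\{0\}$. Then $\mathcal X$ is a finite union of cones $\mathcal X_i$ satisfying (1.1). In suitable real coordinates on its span, each $\mathcal X_i$ is one of the following, with $h\ge0$:*

(a) *the zero set of one quadratic form, possibly the zero form;*

(b) *$\mathcal V\times\mathbb R^h$, where $\mathcal V=\{Y\in\mathbb S^3:\operatorname{rank}Y\le1\}$;*

(c) *$\mathcal S(a_1,\dots,a_q)\times\mathbb R^h$, where $a_1+\dots+a_q\ge3$.*

*Proof.* Let $E=\operatorname{span}\mathcal X$, and let $K$ be nonnegative on $\mathcal X$. For $\epsilon>0$, exactness gives a positive definite form $P_\epsilon$ on $E$ that equals $K+\epsilon I$ on $\mathcal X$. In a basis of $E$ chosen from $\mathcal X$, the diagonal entries of $P_\epsilon$ stay bounded as $\epsilon\downarrow0$, and hence so do all entries. A limit point is a sum of squares equal to $K$ on $\mathcal X$.

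Theorem 1.2 thus applies to the Zariski closure $X$ of $\mathbb P(\mathcal X)$ in the complex projective space of $E$. The real points of $X$ are exactly $\mathbb P(\mathcal X)$, and they are Zariski dense in each component $X_i$. Hence $X_i$ is defined over $\mathbb R$, and its span is spanned by its real points. Taking real points in (1.1) gives the first assertion.

It remains to choose real coordinates, which is standard. A component of degree at most two has type (a). Any other component has a real vertex. It is therefore a cone over a smooth, linearly normal real variety $Y$ that has real points and becomes a Veronese surface or a scroll over $\mathbb C$.

A real form of projective space with a real point is real projective space, by Châtelet's theorem [3]. This gives (b) in the Veronese case. The ruling of a smooth scroll of degree at least three is unique, and hence is defined over $\mathbb R$. Its base has a real point, so it is $\mathbb P^1_{\mathbb R}$. The direct image of $\mathcal O_Y(1)$ splits over $\mathbb R$ as $\bigoplus_i\mathcal O(a_i)$, by the Birkhoff–Grothendieck theorem. This gives (c). ∎

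**Lemma 2.9 (Even Components).** *Each of the cones $\mathcal V\times\mathbb R^h$ and $\mathcal S(e)\times\mathbb R^h$, with $e$ even, is the feasible cone of a flat system.*

*Proof.* By Lemma 2.3 we may take $h=0$. The cone is defined by $2\times2$ minors, so it is the feasible cone of the system $\mathcal L$ of all forms vanishing on it. Nonnegative binary forms are sums of squares, and so are nonnegative ternary quartics, by Hilbert's theorem. If $\mathcal C(K)=\{0\}$, applying this to $K-\epsilon I$ for small $\epsilon>0$ gives $\kappa_{\mathcal L}(K)=0$. Thus $\mathcal L$ is exact.

The linear form $\operatorname{Tr}Y$ vanishes on $\mathcal V$ only at the origin. The same holds for the sum of the first and last coordinates on $\mathcal S(e)$. Lemma 2.4 gives $\kappa_{\mathcal L}(K)\le1$ for every $K$. When equality holds, $\mathcal C(K)$ contains a line, by exactness. ∎

*Proof of Theorem 2.1.* Statement (i) is the case $k=1$ of (ii). Assume (i). If $\mathcal X=\{0\}$, then $d_1(H)=+\infty$, and all the values in the theorem are infinite. So let $\mathcal X\ne\{0\}$.

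Fix $K$, and let $M$ attain $j=\kappa_{\mathcal X}(K)$. Then $M$ is positive definite on the kernel of a linear map $\operatorname{span}\mathcal X\to\mathbb R^j$. Any linear extension of this map to $\mathbb R^n$ vanishes on $\mathcal C(K)$ only at the origin. Lemma 2.4, followed by Lemma 2.8 and repeated use of Lemma 2.7, gives
$$
\kappa_{\mathcal L}(K)\le\kappa_{\mathcal X}(K)\le\max_i\kappa_{\mathcal X_i}(K).\tag{2.9}
$$

Use Proposition 2.5 for type (a), Lemma 2.9 for type (b), and Proposition 2.6 for type (c). In each case, $\mathcal X_i$ is the feasible cone of a system $\mathcal L_i$ on its span $E_i$, and $\mathcal C(K)\cap\mathcal X_i$ contains a witness of order
$$
\kappa_{\mathcal L_i}(K|_{E_i})\ge\kappa_{\mathcal X_i}(K).
$$
By (2.9), $\mathcal C(K)$ contains a witness of every order up to $\kappa_{\mathcal L}(K)$.

Now let $1\le k<n$, and suppose that $\gamma=d_{k+1}(H)$ is finite. By (2.3), $\mathcal C(H-\gamma I)$ contains a witness of order $k+1$. Either kind of witness contains a nonorientable loop of $k$-dimensional subspaces; for a subspace, this was shown in Lemma 2.2. Consequently,
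$$
\tau_k(H)\le d_{k+1}(H)\le c_{k+1}(H)\le\tau_k(H).
$$
The loop attains $\tau_k(H)$, and its set of unit vectors attains $c_{k+1}(H)$. If $d_{k+1}(H)=+\infty$, all three values are infinite by Lemma 2.2. This proves (2.1) and the equality in (2.2). The inequalities follow from $d_k\le\mu_k\le\tau_k$. ∎

**Remark 2.10.** For an exact system, the proof gives
$$
\min_{B\in\mathcal L}\nu(K+B)=g\big(\{x\in\mathcal X:\|x\|=1,\ K(x)\le0\}\big).
$$
A Finsler-type lemma is the assertion that one side is zero exactly when the other is.

### 2.5. Stacked constraints and maximum eigenvalues

**Corollary 2.11 (Stacked Constraints).** *If $\mathcal L$ is exact or flat, then $\mathcal L'=\mathcal L+\mathbb RA^{\mathrm T}A$ has the same property, for every matrix $A$ with $n$ columns. In particular, for all $H,B\in\mathbb S^n$ and $1\le k\le n$,*
$$
\min_{\substack{Z^{\mathrm T}Z=I_k\\ AZ=0,\ Z^{\mathrm T}BZ=0}}\lambda_{\max}(Z^{\mathrm T}HZ)
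=\sup_{\rho,\sigma\in\mathbb R}\lambda_k(H+\rho A^{\mathrm T}A+\sigma B).\tag{2.10}
$$

*Proof.* Exactness is preserved by Lemma 2.4. If $\mathcal L$ is flat, then for each $\rho>0$ there is a subspace of $\mathcal X$ of dimension $\kappa_{\mathcal L'}(K)$ on which $K(x)+\rho\|Ax\|^2\le0$. On a limit point of these subspaces as $\rho\to\infty$, we have $Ax=0$ and $K(x)\le0$. Hence $\mathcal L'$ is flat. Proposition 2.5 now gives (2.10). ∎

Theorem 1.1 is (2.10) with $B=0$ and $k=1$. Replacing $H$ by $-H$ gives the corresponding formulas for eigenvalues counted from the top.

## 3. Attainability by a single projected Hessian

By (2.2), the best projected Hessian lies between two consecutive dual values. We now determine when it always equals the lower one.

### 3.1. Characterization of attainability

**Theorem 3.1 (Single-Frame Characterization).** *For a constraint system $\mathcal L\subseteq\mathbb S^n$ with $n\ge2$, the following are equivalent.*

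(i) *$\mu_k(H)=d_k(H)$ for all $H$ and all $k$.*

(ii) *$\mu_k(H)=d_k(H)$ for all $H$ and $k=1,2$.*

(iii) *$\mathcal L$ is exact, and no section $\mathcal X\cap W$ by a subspace is linearly isomorphic to $\mathcal S(e)$ with $e\ge3$ odd.*

(iv) *$\mathcal L$ is exact, and every component of type (c) in Lemma 2.8 has $q=1$ and $a_1$ even.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). The case $k=1$ is exactness. Suppose that $\mathcal X\cap W\cong\mathcal S(e)$ with $e\ge3$ odd. Let $H$ be the orthogonal projector onto $W^\perp$, so that $\mathcal C(H)=\mathcal X\cap W$. Any three pairwise nonproportional vectors of $\mathcal S(e)$ are linearly independent. So this cone contains no plane, and $\mu_2(H)>0$. Since $e$ is odd, the lines through
$$
(\cos^e\theta,\ \cos^{e-1}\theta\sin\theta,\ \dots,\ \sin^e\theta),\qquad0\le\theta\le\pi,
$$
form a nonorientable loop. Hence $d_2(H)\le\tau_1(H)\le0$, a contradiction. This proves (iii).

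Assume (iii). We first note that $\mathcal X\cap\operatorname{span}\mathcal X_i=\mathcal X_i$. Indeed, take $x$ in the left side, and let $l$ be least with $x\in\mathcal X_l$. Condition (1.1) at index $l$ excludes $l>i$. If $l<i$, condition (1.1) at index $i$ gives $x\in\mathcal X_i$. Thus linear sections of $\mathcal X_i$ are linear sections of $\mathcal X$.

Let $\mathcal X_i$ have type (c), put $m=a_1+\dots+a_q\ge3$, and set the free variables to zero. Equating the last variable of each block in (2.8) with the first variable of the next gives the section $\mathcal S(m)$. So $m$ is even. If $q\ge2$, replace the first of these equations by
$$
(x_{1,a_1-1},x_{1,a_1})=(x_{2,0},x_{2,1}).
$$
One column of (2.8) is then repeated, and the section is $\mathcal S(m-1)$. This contradicts (iii), so (iv) holds.

Assume (iv). If $\mathcal X=\{0\}$, then (i) follows from exactness. Otherwise, Proposition 2.5 and Lemma 2.9 cover every component. By (2.9), $\mathcal C(K)$ then contains a subspace of dimension $\kappa_{\mathcal L}(K)$ for every $K$. This is (i). ∎

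**Remark 3.2.** The upper bound on $\mu_k$ in (2.2) is sharp. Let
$$
\mathcal X=(\mathcal S(3)\times\{0\})\cup(\{0\}\times\mathbb R^3)\subseteq\mathbb R^4\times\mathbb R^3,
$$
and let $\mathcal L$ consist of all forms vanishing on $\mathcal X$. This system is exact by Proposition 2.6 and Lemma 2.7. For $H=0\oplus I_3$, we have $\tau_1=0$ and $\mu_2=\mu_3=1$. Therefore $d_2=0<\mu_2=d_3=1$.

### 3.2. An explicit dichotomy for pencils

For the system (2.5), the dual values can be read from a one-parameter family of projected Hessians.

**Corollary 3.3 (Frame versus Loop).** *In the setting of Section 2.3, let the columns of $Z_\theta$ be an orthonormal basis of $\mathcal N(A_\theta)$. For $1\le k\le n-m$, put*
$$
\alpha_k=\min_\theta\lambda_k(Z_\theta^{\mathrm T}HZ_\theta),\qquad
\beta_k=\max_\theta\lambda_k(Z_\theta^{\mathrm T}HZ_\theta).
$$

(i) *Suppose that $k\ge2$, that $\beta_{k-1}<\alpha_k$, and that the spectral subspaces for the lowest $k-1$ eigenvalues of $H|_{V_\theta}$, $0\le\theta\le\pi$, form a nonorientable loop. Then $c_k(H)=d_k(H)=\beta_{k-1}$.*

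(ii) *In every other case, $c_k(H)=d_k(H)=\alpha_k$.*

*Proof.* Apply Proposition 2.6 to $K=H-\gamma I$. We have $\kappa_{\mathcal L}(K)\ge k$ exactly when $j\ge k$, or when $j=k-1$ and $K$ is twisted. The first condition means $\gamma\ge\alpha_k$. The second means that $k\ge2$, that $\beta_{k-1}\le\gamma<\alpha_k$, and that the stated loop is nonorientable. Now use (2.3) and Theorem 2.1. ∎

## 4. Conclusions

For real homogeneous quadratic equality constraints, exact duality for the smallest eigenvalue of every objective forces exact duality for the whole Lusternik–Schnirelmann spectrum. Each finite dual value is realized by a feasible subspace or by a nonorientable loop of feasible subspaces. Loops are needed precisely when an odd rational normal curve of degree at least three occurs as a linear section.

The proof depends on the classification in Theorem 1.2. We have not treated complex Hermitian systems, nor the attainment of the dual suprema and the growth of nearly optimal multipliers.
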